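# Upward Mobility in Grassroots Federations: Exact Fairness with a Constant Veteran Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In a grassroots federation, overlapping communities form a directed acyclic graph, and each is governed by a rotating assembly of target size $n$. Shapiro and Talmon proposed staffing higher assemblies with recent veterans of lower ones. They expected that fairness would allow this with a bounded delay, possibly depending on the assembly size and the population. We prove that an absolute constant $c$ suffices, provided that people may serve repeatedly.

We give a randomized polynomial-time protocol with the following guarantees on every fixed federation graph. After the first $c$ terms, every member of a parent assembly has served in a child assembly within the preceding $c$ terms, and every child's proportional floor is met by its own recent veterans. Long-run participation is exactly equal with probability one. The constant is very large, but it does not depend on the assembly size, the population or the graph.

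We also prove two limits. If nobody may serve twice within the window, no window independent of the population is possible. If each seat counts toward only one child's floor, as in the Greedy Fair Protocol, some federations require a window of $\Omega(\sqrt{\log n/\log\log n})$ terms.

## 1 Introduction

Sortition lets a community of any size govern itself through a small assembly. Federation connects such assemblies: towns form regions, professions form guilds, and one person may be represented along many routes. Halpern, Procaccia, Shapiro and Talmon [8] proposed drawing each higher assembly from the assemblies directly below it. This principle, called *inheritance* or *upward mobility*, supplies higher assemblies with experienced members and carries local concerns upward.

Upward mobility is hard to combine with fairness. Each child community should always hold its proportional number of seats, rounded down, and all individuals should serve equally often. Halpern et al. obtain all three properties when the graph is a tree with disjoint leaves. Shapiro and Talmon [12] introduce rotating assemblies on general graphs, but their Greedy Fair Protocol (GFP) gives up inheritance.

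Shapiro and Talmon also suggest a way to restore it: promote people *after* they have served below. They report examples, due to Halpern, in which veterans of the immediately preceding term do not suffice. They expect that veterans of the last $c$ terms do suffice, for some $c$ that may depend on the assembly size and the population.

That dependence matters. A window proportional to the population can be long enough for everybody to have served, and the requirement then has little force. **The question is whether veterans can stay recent as a federation grows in population, depth and overlap, with no loss of fairness.**

**Our contribution.**

1. We **design** the Relay Protocol and **prove** that it achieves exact floors and, almost surely, exactly equal participation, with an absolute constant window $c$ on every fixed federation graph (Theorem 11). If it is restarted after each structural change, the floors hold at all times and mobility returns within $c$ terms (Corollary 12).
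2. The protocol may seat the same person many times in a short period. We **show** that some repetition is necessary for any window independent of the population (Proposition 1).
3. As in the fairness definitions of [8, 12], one member may count toward the floors of two children. We **show** that this is also necessary. With the colored seats of GFP, some federations of height five require a window of $\Omega(\sqrt{\log n/\log\log n})$ terms (Theorem 13). Thus no tie-breaking rule gives GFP both equal participation and an absolute constant window.

Our constant is far too large for practical use. The result establishes that the window need not grow with the federation.

**Paper structure.** Section 2 reviews related work and Section 3 describes the difficulty informally. Sections 4 and 5 define schedules and their objectives. Section 6 specifies the protocol and Section 7 analyzes it. Section 8 treats colored seats, and Section 9 lists open questions.

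## 2 Related Work

*Federated Assemblies.* Halpern et al. [8] study a single draw. On general graphs they combine inheritance with equal selection probabilities, without floors and assuming that each membership class has at least $n$ people. They obtain floors on laminar instances, and floors up to one seat on semi-laminar instances under regularity conditions. We take our fairness objectives and the veteran question from [12]. To our knowledge, no earlier result combines a population-independent window with exact fairness on general graphs.

*Sortition over Time.* Flanigan et al. [6] select one panel fairly under quotas. Kalaycı and Micha [9] select a sequence of panels that represents a population in a metric space. In our setting, each panel also determines who is eligible for the panels above it.

*Sampling and Scheduling.* Coordinating samples through random priorities is the idea behind min-wise hashing [4] and the first algorithm of [8]. Discarding sampled elements to meet capacities is contention resolution [5]. Our coalescing paths are Scheidegger's drainage network [11]. Lemma 7 uses a feasibility argument in the style of Border [3]. The final correction of participation follows approachability and max-weight scheduling [2, 13]. The main new step is to combine these tools so that losses do not accumulate with depth.

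## 3 Model Overview

Suppose that $f$ has two children: a community $v$, and a second community containing half of the people of $v$. The other half, $U$, can reach the assembly of $f$ only through the assembly of $v$. Since $f$ and $v$ have the same population, members of $U$ must serve equally often in both.

The second child is owed a quarter of the seats of $f$. If the recent assemblies of $v$ consist mostly of members of $U$, then $f$ cannot seat them all soon enough, and some lose their eligibility.

The community $v$ cannot prevent this, since it may have such a parent for every choice of $U$. The same loss can also recur at every step of an arbitrarily long chain of communities. Even a tiny loss per step could eventually exclude some people altogether.

## 4 Federations and Schedules

Fix a target assembly size $n\ge1$.

**Definition (Federation graph).** A *federation graph* is a finite directed acyclic graph of *communities*, with edges from parents to children. Its leaves are distinct individuals. The *population* $P_f$ consists of the individuals reachable from $f$. Put
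$$n_f=\min(n,|P_f|),\qquad x_f=n_f/|P_f|.$$

A community is *plain* if all its children are leaves. Plain communities represent the larger, overlapping leaves of [8].

**Definition (Share).** Let $m_f(p)$ be the number of children of $f$ whose populations contain $p$. For a child $v$ of $f$,
$$\operatorname{share}(v,f)=x_f\sum_{p\in P_v}\frac1{m_f(p)}.$$
We call $p$ *exclusive* in $f$ if $m_f(p)=1$, and *overlapping* if $m_f(p)\ge2$.

The shares sum to $n_f$. They agree with those of [12] when $|P_f|\ge n$. In smaller communities everybody sits, and we scale the shares to the available seats.

**Definition (Schedule).** A *schedule* specifies an assembly $A_{t,f}\subseteq P_f$ of size $n_f$ for every community $f$ and every term $t=1,2,\ldots$. All terms have the same duration.

We keep the graph fixed until Corollary 12.

## 5 Fairness Objectives

**Definition (Fairness [12]).** A schedule has:

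- *persistently-fair representation* (PFR) if $|A_{t,f}\cap P_v|\ge\lfloor\operatorname{share}(v,f)\rfloor$ for every term $t$ and every edge $f\to v$;
- *eventually-equitable participation* (EEP) if each $p\in P_f$ sits in $f$ in a limiting fraction $x_f$ of the terms, for every $f$;
- *eventually-fair representation* (EFR) if the limiting average of $|A_{t,f}\cap P_v|$ is at least $\operatorname{share}(v,f)$ for every edge $f\to v$.

EEP implies EFR, since $x_f|P_v|\ge\operatorname{share}(v,f)$.

**Definition (Mobility).** A *$c$-veteran of $v$* in term $t$ is a person who sat in $v$ in one of the terms $t-c,\ldots,t-1$. Term $t$ is *$c$-mobile* if, for every non-leaf $f$:

- **(M1)** every member of $A_{t,f}$ is a $c$-veteran of some child of $f$;
- **(M2)** for every child $v$, at least $\lfloor\operatorname{share}(v,f)\rfloor$ members of $A_{t,f}$ are $c$-veterans of $v$.

These are the temporal forms of inheritance and ex post child representation in [8]. Our lower bounds need only a weaker property: a schedule *has window $c$* if (M1) holds in all sufficiently late terms.

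## 6 The Relay Protocol

### 6.1 Motivational Result

One term of service below must sometimes qualify a person for several terms above.

**Proposition 1 (Repetition is necessary).** *Let $c\ge1$ and let $n$ be divisible by four. There is a federation of $6cn$ people in which every schedule with PFR, EEP and window $c$ seats somebody twice in the same non-leaf community within $c$ consecutive terms. In particular, window one is impossible in general.*

The last statement recovers the phenomenon attributed to Halpern in [12].

*Proof.* Let $v$ be plain on a set $P$ of $6cn$ people. For each $U\subseteq P$ of size $3cn$, let $f_U$ have two children: $v$ and a plain community on $P\setminus U$. The latter has share $n/4$, so $f_U$ never seats more than $3n/4$ members of $U$.

Suppose that nobody is seated twice as described. Map each sufficiently late seat of a member of $U$ in $f_U$ to a seat of that person in $v$ during the preceding $c$ terms. This map is injective. By EEP, both kinds of seats occur at rate $n/2$ per term. Hence only $o(T)$ of the seats of $U$ in $v$ up to term $T$ lie outside its image.

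Divide time into intervals of $3c$ terms. In each interval, all $3cn$ seats of $v$ belong to members of some $U$. At most $(4c-1)\cdot3n/4<3cn$ of them lie in the image of the map for that $U$. Since there are finitely many sets $U$, this contradicts the $o(T)$ bound. ∎

### 6.2 Informal Overview

Time is divided into blocks of constant length. In each block, every community draws a *slate* of people whom it promises to seat at least once. Its parents rely only on this promise.

A slate contains *tokens*, which are people with low lottery tickets. When too many tokens compete for the same seats, some are blocked. Each token has a path of earlier service, and one person's paths merge as they go back in time. A step that could support a long chain of later promotions receives high priority. The risk of blocking $J$ steps back is then summable in $J$, so depth does not matter.

A slate also contains *reserves* of fixed size, which cover shortages of tokens. Finally, each community fills its seats by a flow computation that favors people who have served too little.

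### 6.3 Protocol Preliminaries

Let $K$ be a sufficiently large absolute constant divisible by $100$, and put
$$C=K^2,\qquad L=3K^6.$$
All implied constants below are absolute and independent of $K$. Block $b$ consists of the terms $(b-1)L+1,\ldots,bL$.

**Levels.** A *node* is a community or one of the auxiliary nodes introduced below. A node $f$ is *small* if $|P_f|<Kn$, and its *level* is then $\ell(f)=-1$. Otherwise it is *large*, and $\ell(f)=\lfloor\log_2(|P_f|/(Kn))\rfloor$. Put $\theta_f=2^{-\ell(f)}$. For large $f$,
$$Kn/|P_f|\le\theta_f<2Kn/|P_f|.\tag{1}$$

**Groups.** Let $f$ be a large community. Write $s_v=\operatorname{share}(v,f)$ and $r=n-\sum_v\lfloor s_v\rfloor$. Call a child $v$ *loose* if
$$r>0\quad\text{and}\quad s_v-\lfloor s_v\rfloor\ge rs_v/(2n).$$
Every child with $s_v<1$ is loose. If $r>0$, create an *auxiliary node* $\bot_f$ whose children are the loose children of $f$. It has a population but no assembly. The *groups* of $f$ are its children with $s_v\ge1$, together with $\bot_f$ if it exists.

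To *convert* a child $v$ into a group, keep it if it is not loose. Otherwise keep it with probability $\lfloor s_v\rfloor/s_v$, and replace it by $\bot_f$ with the remaining probability.

Let $w(p,g)$ be the probability of obtaining $g$ by converting a uniformly random child containing $p$. The *quota* of $g$ is $q_g=x_f\sum_pw(p,g)$.

**Observation 2 (Groups).** *For a large community $f$:*

1. *There are at most $n$ groups. Their quotas sum to $n$ and are at least $1/2$. A child $v$ that is a group has $q_v\ge\lfloor s_v\rfloor$.*
2. *If $p\in P_g$ is exclusive in $f$, then $w(p,g)\ge q_g/(2n)$.*
3. *Each $p\in P_f$ can be assigned a group $\sigma_f(p)$ containing it, so that $|\sigma_f^{-1}(g)|\le3q_g/x_f$ for all $g$, and $w(p,\sigma_f(p))\ge1/2$ for exclusive $p$.*

*Proof.* A child that is a group has quota $s_v$ or $\lfloor s_v\rfloor$, and there are at most $n-r$ such children. If $r>0$, the fractional parts of the non-loose shares sum to at most $r/2$, so $r/2\le q_{\bot_f}\le r$. This proves (1).

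For (2), let $v$ be the only child containing $p$. If $v$ is a group, then $w(p,v)\ge\lfloor s_v\rfloor/s_v\ge1/2$. If $v$ is loose, then $w(p,\bot_f)\ge r/(2n)$.

For (3), assign each exclusive person to a group of largest weight. Round the fractional assignment $w$ of the overlapping people by flow integrality, so that each group receives at most its total weight rounded up. Group $g$ receives at most $2q_g/x_f+1\le3q_g/x_f$ people in all. ∎

**Suppliers.** The *supply graph* joins each large community to its groups and every other node to its children. It is acyclic. Let $H$ be its height, or $1$ if it has no edges.

Call $\sigma_f(p)$ the *supplier* of $p$ at $f$. At small non-leaf communities and at auxiliary nodes, fix any child containing $p$ as its supplier.

**Units.** For a large node $f$, put $u_f=\lfloor |P_f|/(41n)\rfloor$. Then $u_f\ge|P_f|/(50n)$, and
$$K2^{\ell(f)}/50\le u_f\le K2^{\ell(f)}.\tag{2}$$
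At a community, partition each $\sigma_f^{-1}(g)$ into *full units* of size $u_f$ and at most one smaller unit. At an auxiliary node, partition all of $P_f$ in this way. In both cases there are at least $40n$ full units. At a community, Observation 2 shows that
$$\text{at most }150q_g+1\le152q_g\text{ units have supplier }g.\tag{3}$$

The *origin* of a unit is a most populous supplier of one of its members. Order the full units by increasing population of their origins. The first $32n$ are *drawing units* and the last $8n$ are *slots*. Let $\pi_f(g)$ be the fraction of slots with origin $g$. Thus
$$\pi_f(g)>0\ \Longrightarrow\ \ell(\sigma_f(p))\le\ell(g)\text{ for every }p\text{ in a drawing unit}.\tag{4}$$

**Paths, tickets and scores.** Each person $p$ draws the following independent random variables, independently of everybody else:

- a *step* $\delta_p(d,b)$, uniform on $\{1,2\}$, for every $1\le d\le2H$ and $b\in\mathbb Z$;
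- a *key* and a *value*, both uniform on $[0,1]$, for every $b\in\mathbb Z$.

The *step map* of $p$ sends $(d,b)$ to $(d-1,b-\delta_p(d,b))$.

A *cell* is a pair $(f,b)$ of a node and a block. For $p\in P_f$, let $d$ be the number of supplier steps from $f$ to the leaf $p$. The *path* of $p$ from $(f,b)$ continues to $(\sigma_f(p),b-\delta_p(d,b))$, and so on, until it reaches the leaf in some block $b_0$. We define three quantities for $p$ at $(f,b)$:

- Its *ticket* $h$ is the value of the block with least key in $(b_0-100H,b_0]$.
- Its *reach* $\rho$ is one plus the largest $J\le H$ such that $J$ applications of the step map send some $(d+J,b')$ to $(d,b)$.
- Its *score* is $h\rho^{-1/3}$.

The ticket is uniform on $[0,1]$ and independent of the steps and keys. It is constant along the path. After $J$ steps down the path, the reach is at least $J+1$.

### 6.4 Protocol Rules

The first three rules are applied recursively in the supply graph, for all integer blocks.

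**S1. Tokens.** At a cell of a large node, a person is *blocked* if at least $C$ other members of their unit have scores no larger than theirs. Nobody is blocked at a small node.

A person belongs to $T(f,b)$ if their ticket is at most $\theta_f$ and they are blocked nowhere on their path from $(f,b)$, including its first cell. They are *offered* at $(f,b)$ if they are a token at the next cell of this path.

Each unit contains at most $C$ tokens. Every token of a non-leaf node is offered. At a small node, everybody is a token.

**S2. Tests.** For large $f$ and $0\le i\le\ell(f)$, *test $i$ passes* at $(f,b)$ if at least $16n$ drawing units contain an offered person with ticket at most $2^{-i}$. Let $j(f,b)$ be the largest passing index, or $-1$ if there is none.

If $j(f,b)\ge0$, take the offered person with least ticket from each unit counted by that test. These are the *candidates*. By (4), test $0$ passes whenever some slot has a small origin.

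**S3. Reserves.** For small $f$, put $R(f,b)=\varnothing$. For large $f$, construct a set $R(f,b)$ of $8n$ people in two stages.

First consider the slot origins $g$ with $\ell(g)\ge j(f,b)$, all of which are large. From each such $g$, *inherit* $8n\pi_f(g)$ members of $R(g,b-1)$. Choose these sets disjointly, so that each member of $R(g,b-1)$ is inherited from $g$ with probability $\pi_f(g)$. These probabilities form a bipartite fractional assignment with integer totals at the origins and total at most one at each person. Dependent rounding [7] preserves both the totals and the marginals, so such a choice exists.

If slots remain, there are at least $8n$ candidates who were not inherited. Fill the remaining slots with a uniformly random subset of them.

Run three independent copies of S1–S3, each with its own personal randomness. The *slate* is
$$S(f,b)=\bigcup_{a=1}^3\bigl(T^a(f,b)\cup R^a(f,b)\bigr).$$
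For each block $b\ge1$, every non-leaf community $f$ then seats its assemblies as follows.

**A1. Eligibility.** Assign each child independently and uniformly to the *left* or the *right*. For each child $v$, put
$$W_v=\bigcup_{b'=b-4}^{b-1}S(v,b'),\qquad W=\bigcup_vW_v.$$
Each edge of the supply graph goes back one or two blocks, and at most one auxiliary node separates $f$ from a child. Hence $S(f,b)\subseteq W$.

**A2. Allocation.** Let $\nu=2$ if $|P_f|\ge2n$, and $\nu=1$ otherwise. Build the following network, in which unspecified capacities are infinite.

- Each $p\in W$ has an arc of capacity $L/\nu$. Its lower bound is $1$ if $p\in S(f,b)$ and $0$ otherwise. The source is joined to its tail, and its head is joined to the sink.
- Each left child $v$ has an arc from the source with lower bound $L\lfloor\operatorname{share}(v,f)\rfloor$, and arcs to the tails of the people in $W_v$.
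- Each right child $v$ has arcs from the heads of the people in $W_v$, and an arc to the sink with lower bound $L\lfloor\operatorname{share}(v,f)\rfloor$.

Write $N_b(p)$ for the flow through $p$, and let $D_b(p)=\sum_{b'=1}^b(Lx_f-N_{b'}(p))$ be the *deficit* of $p$. Choose an integral flow of value $Ln_f$ that maximizes $\langle D_{b-1},N_b\rangle$, breaking ties deterministically. Lemma 8 shows that a feasible flow always exists.

**A3. Seating.** We use integer decomposition [1]: if the value and all bounds of an integral flow are divisible by $k$, it is a sum of $k$ integral flows with the value and bounds divided by $k$.

Drop the lower bounds on the people's arcs. Decompose the flow into $L/\nu$ flows of value $\nu n_f$, each using every person at most once. Then drop the people's capacities and decompose each of these into $\nu$ flows of value $n_f$. These give $\nu$ disjoint assemblies, which are seated consecutively.

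## 7 Fairness Analysis of the Relay Protocol

We first show that tokens are rarely lost and that reserves do not concentrate on particular people. We then construct a random feasible flow with exactly uniform expectation. The protocol never computes this flow, but comparison with it proves EEP.

### 7.1 Auxiliary structural results

This subsection concerns one copy of S1–S3.

**Lemma 3 (Scores).** *There is an absolute constant $B\ge1$ such that a given person's score at a given cell is at most $t$ with probability at most $Bt$.*

*Proof.* Consider the preimage of a nonempty integer interval $[a,a+k-1]$ under $b\mapsto b-\delta_p(d,b)$. It contains $[a+2,a+k]$. It contains each of $a+1$ and $a+k+1$ independently with probability $1/2$, and it contains nothing else.

The successive preimages of a point are therefore intervals whose sizes form a lazy simple random walk, started at one and absorbed at zero. By the reflection principle, $\Pr[\rho>J]=O(J^{-1/2})$. Thus $\mathbb E\rho^{1/3}\le B$ for an absolute $B$. Since the ticket is uniform and independent of $\rho$, we have $\Pr[h\le t\rho^{1/3}]\le Bt$. ∎

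**Lemma 4 (Survival at any depth).** *Let $f$ be large, $p\in P_f$ and $0<\theta\le\theta_f$. Conditional on its ticket at $(f,b)$ being at most $\theta$, the person $p$ lies outside $T(f,b)$ with probability at most $2^{-K}(\theta/\theta_f)^2$.*

*Proof.* Fix the randomness of $p$. After $J$ steps down its path, its score is at most $\theta(J+1)^{-1/3}$. Its unit there, if any, has at most $K/\theta_f$ members by (2). The other people's scores are independent. A union bound over $J$ and over sets of $C$ competitors gives
$$\sum_{J\ge0}\frac{\bigl(BK(\theta/\theta_f)(J+1)^{-1/3}\bigr)^C}{C!}\le2\left(\frac{eB}{K}\right)^C\left(\frac{\theta}{\theta_f}\right)^C\le2^{-K}\left(\frac{\theta}{\theta_f}\right)^2.\qquad∎$$

The same competitors may cause failures at several levels. The next lemma controls this dependence.

**Lemma 5 (Failures across levels).** *Let $0\le j\le I$. For each $j<i\le I$, fix a cell $(f_i,b_i)$ with $\ell(f_i)\ge i$ at which all members of drawing units have suppliers of level below $i$. Fix also a person $p$ and a cell whose population contains $p$. The probability that $p$ has ticket at most $2^{-j}$ there, and that every test $i$ fails at its cell $(f_i,b_i)$, is at most $2^{-j}4^{-(I-j)}$.*

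*Proof.* Put $m=I-j$. The case $m=0$ is immediate, so let $m\ge1$.

If test $i$ fails, more than half of its drawing units are *barren*, meaning that they contain no offered person with ticket at most $2^{-i}$. Choose one drawing unit uniformly for each test. At the cost of a factor $2^m$, it suffices to fix these units and require all of them to be barren.

Put $k=K/100$. By (2), the unit for $i$ has at least $2k2^i$ members. In increasing order of $i$, we can therefore choose pairwise disjoint subsets $Q_i$ of these units, with $|Q_i|=k2^i$ and $p\notin Q_i$. All events bounded below involve only people other than $p$, so the ticket of $p$ contributes an independent factor $2^{-j}$.

Call $i$ *empty* if nobody in $Q_i$ has ticket at most $2^{-i}$ at $(f_i,b_i)$. These events are independent and each has probability at most $e^{-k}$. Thus at least $m/2$ indices are empty with probability at most $2^me^{-km/2}$.

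*Certificates.* Suppose instead that at least $m/2$ indices are nonempty. For each of them, choose a member of $Q_i$ with ticket at most $2^{-i}$. This ticket is below the supplier's threshold, yet the person is not offered. So they are blocked after some $J\ge1$ steps. Define $r$ by $2^{r-1}\le J<2^r$.

Select the least nonempty index $i_1$, then the least nonempty index $i_2\ge i_1+r_1$, and so on. This gives indices $i_a$, lengths $r_a$, distinct people $p_a\in Q_{i_a}$ and blocking cells, for $a=1,\ldots,t$. The intervals $[i_a,i_a+r_a)$ cover the nonempty indices, so
$$i_{a+1}\ge i_a+r_a,\qquad s:=\sum_ar_a\ge m/2.$$
Call such data a *certificate*.

Suppliers are deterministic. Given $i_a,p_a,r_a$, there are therefore at most $4^{r_a}$ possible blocking cells: we choose $J$, and then one of $J+1$ blocks. The unit $U_a$ of $p_a$ at that cell has at most $K2^{i_a}$ members.

Call $q\in U_a\setminus\{p\}$ a *witness for $a$* if its score at that cell is at most $2\cdot2^{-i_a-r_a/3}$. A certificate *holds* if each $p_a$ has ticket at most $2^{-i_a}$ at $(f_{i_a},b_{i_a})$ and each $a$ has at least $C-1$ witnesses. The certificate just constructed holds.

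*Moments.* Fix a certificate. Let $Z_q^a$ be the product of $2^{r_{a'}/3}$ over those $a'\ge a$ for which $q$ is a witness. If the last such index is $a'$, the spacing of the indices gives $Z_q^a\le2^{(i_{a'}-i_a+r_{a'})/3}$. By Lemma 3,
$$\mathbb E(Z_q^a-1)\le\sum_{a'\ge a}2B\,2^{-i_{a'}-r_{a'}/3}\,2^{(i_{a'}-i_a+r_{a'})/3}\le6B2^{-i_a}.\tag{5}$$

If the certificate holds, then $\prod_qZ_q^1\ge2^{(C-1)s/3}$. Different people are independent. By Markov's inequality, the certificate holds with probability at most
$$2^{-(C-1)s/3}\prod_{q\notin\{p_1,\ldots,p_t\}}\mathbb EZ_q^1\ \prod_{a=1}^t\mathbb E\bigl[Z_{p_a}^1\mathbf 1\{\text{ticket of }p_a\le2^{-i_a}\}\bigr].$$
For each $q$ in the first product, apply (5) with the least $a$ such that $q\in U_a$. If there is no such $a$, its factor is one. The first product is thus at most $e^{6BKt}$.

For $p_a$, let $a'$ be the least index below $a$ with $p_a\in U_{a'}$, or let $a'=a$ if there is none. Then $Z_{p_a}^1\le2^{(i_a-i_{a'})/3}Z_{p_a}^a$. By (5), its factor is at most
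$$(1+6B)\,2^{-i_a}\,2^{(i_a-i_{a'})/3}.$$
This bound does not depend on later choices in the certificate. Given the earlier choices, at most $K2^{i_{a'}}$ choices of $p_a$ yield a given $a'$. Summing the resulting geometric series, the bounds total at most $3(1+6B)K$ over all choices of $p_a$.

*Summation.* Sum over the people and cells in the order $a=t,\ldots,1$. Since $t\le s$, the certificates with given indices and lengths contribute at most $\zeta^s$, where
$$\zeta=12(1+6B)K\,e^{6BK}\,2^{-(C-1)/3}.$$
As $C=K^2$, we have $\zeta\to0$ when $K\to\infty$. There are at most $2^m$ index sets and at most $2^s$ length sequences with sum $s$. The probability in the statement is therefore at most
$$2^{-j}4^m\Bigl(e^{-km/2}+\sum_{s\ge m/2}(2\zeta)^s\Bigr)\le2^{-j}4^{-m}.\qquad∎$$

**Lemma 6 (Reserves are spread out).** *For large $f$ and every person $p$,*
$$\Pr[p\in R(f,b)]\le2\theta_f,\qquad\Pr[p\text{ is inherited from }g\text{ at }(f,b)]\le2\pi_f(g)\theta_f.$$

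*Proof.* Condition on all personal randomness, which determines the tests and candidates. Let $\beta(f,b)$ be the conditional probability that $p\in R(f,b)$. Rule S3 gives
$$\beta(f,b)\le\sum_{\ell(g)\ge j(f,b)}\pi_f(g)\beta(g,b-1)+\sum_{\ell(g)<j(f,b)}\pi_f(g)\mathbf 1\{p\text{ is a candidate}\}.$$

Let $f_0=f,f_1,\ldots$ be an independent random walk with transition probabilities $\pi$, continued until it reaches a small node. Let $a^*$ be the first $a$ with $\ell(f_{a+1})<j(f_a,b-a)$. It exists by the last sentence of S2. Unrolling the recursion bounds $\beta(f,b)$ by the probability that $p$ is a candidate at $(f_{a^*},b-a^*)$.

Now fix the walk and average over the personal randomness. Put $I=\ell(f)$. For $0\le i\le I$, let $a(i)$ be the unique step with $\ell(f_{a(i)+1})<i\le\ell(f_{a(i)})$.

Suppose that $j(f_{a^*},b-a^*)=j$. Then $a^*=a(j)$, and every candidate at that step has ticket at most $2^{-j}$. Moreover, each test $i>j$ fails at step $a(i)$. If $a(i)=a^*$, this follows from the maximality of $j$. If $a(i)<a^*$, it follows from
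$$j(f_{a(i)},b-a(i))\le\ell(f_{a(i)+1})<i.$$
By (4), Lemma 5 applies. The probability for this walk is at most
$$\sum_{j=0}^I2^{-j}4^{-(I-j)}\le2\cdot2^{-I}=2\theta_f.$$
Averaging over walks proves the first claim. Inheritance from $g$ involves only walks with $f_1=g$, which proves the second. ∎

### 7.2 Exact participation in expectation

For a vector $y$ and a set $U$, write $y(U)=\sum_{p\in U}y_p$.

**Lemma 7 (Exact sampling from a group).** *Let $g$ be a group of a large community $f$, and put $x=x_f$. Let $y$ be a vector on $P_g$ with total $Y\ge1/3$ and*
$$xY/(K^3n)\le y_p\le x\qquad(p\in P_g).$$
*Let $T$ and $R$ be the tokens and the reserve of a cell of $g$, taken from different copies. There is a nonnegative vector $z$, determined by $(T,R)$ and supported on $T\cup R$, such that $\mathbb Ez=y$ and, always,*
$$z(P_g)=Y,\qquad z_p\le\frac{8y_p}{Kx}+\frac{Y}{8n}.$$

*Proof.* If $g$ is small, take $z=y$, using $Kx\le1$. Otherwise put
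$$\lambda=|P_g|/|P_f|,\qquad\theta=Kx/\sqrt\lambda,\qquad\kappa_p=8y_p/\theta,\qquad\varepsilon=\lambda/K^5.$$
Then $\theta\le\sqrt\lambda\,\theta_g$ by (1). Also $\kappa_p\le8y_p/(Kx)$ and $\kappa_p\le8\sqrt\lambda/K$. We claim that every $U\subseteq P_g$ satisfies
$$\mathbb E\min\{Y,\kappa(T\cap U)\}\ge\min\{y(U),(1-\varepsilon)Y\}.\tag{6}$$

Let $\bar X$ be the sum of $\kappa_p$ over the members of $U$ with ticket at most $\theta$, and let $X$ be the part contributed by tokens. The summands of $\bar X$ are independent, and its mean is $\mu=8y(U)$. Lemma 4 gives $\mathbb E(\bar X-X)\le2^{-K}\lambda\mu$.

If $y(U)\le Y/2$, use $\min(Y,X)\ge X/4-(X/4)^2/(4Y)$ and $\mathbb EX^2\le\mu^2+8\mu/K$. These give
$$\mathbb E\min(Y,X)\ge y(U)\left(2-2^{1-K}-\tfrac12-\tfrac3K\right)\ge y(U).$$
If $y(U)>Y/2$, then $\mu>4Y\ge4/3$. The event $X<Y$ requires $\bar X\le\mu/2$ or $\bar X-X\ge\mu/4$. By the Chernoff and Markov inequalities, its probability is at most
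$$e^{-K/(48\sqrt\lambda)}+2^{2-K}\lambda\le\varepsilon.$$
This proves (6).

Put $\gamma_p=\Pr[p\in R]/(8n)$. This is a probability vector, and $\gamma_p\le Kx/(2\lambda n)$ by Lemma 6 and (1). Hence $y'=y-\varepsilon Y\gamma$ is nonnegative. Its total is $(1-\varepsilon)Y$, so $y'(U)$ is at most the right side of (6).

Consider a network in which each person $p$ has supply $y'_p$. Join $p$ to each possible value $T_0\ni p$ of $T$, with capacity $\Pr[T=T_0]\kappa_p$. Join $T_0$ to the sink with capacity $\Pr[T=T_0]Y$. By (6), all cut conditions hold, so the whole supply can be routed.

Dividing the flow into $T_0$ by $\Pr[T=T_0]$ gives a vector $z'$ determined by $T$ and supported on $T$. It satisfies $0\le z'\le\kappa$, has total at most $Y$, and has mean $y'$.

Spread the remaining mass $Y-z'(P_g)$ evenly over $R$. Since $R$ is independent of $T$, this adds exactly $\varepsilon Y\gamma$ in expectation. ∎

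**Lemma 8 (An exactly fair flow).** *For each non-leaf community $f$ and block $b$, there is a random fractional flow of value $Ln_f$ that is always feasible in A2 and sends $Lx_f$ through each person in expectation. It depends only on the rules' random choices at $(f,b)$, the variables determining the three copies of S1–S3 at $(f,b)$ and at the groups of $f$ in block $b-1$, and fresh independent coins.*

*Proof.* Write $x=x_f$. We place masses on people and *credit* each piece of mass to at most one left child and at most one right child. A piece on $p$ may be credited to $v$ only if $p\in W_v$. Multiplying the masses by $L$ then gives a flow.

If $f$ is small, then $W_v=P_v$ for each child. Give each person mass $x$, credited in equal parts to the children containing them. Each child receives its share, and $1/L\le x\le1/\nu$, so the flow is feasible.

Now let $f$ be large. We build masses that cover the slate members of copy 1, using copies 2 and 3 to fill the remaining seats.

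For each $p\in P_f$, define a probability distribution $\psi(p,\cdot)$ on the groups containing $p$. Give weight $q_g/(2n)$ to each such $g\ne\sigma_f(p)$, and the rest to $\sigma_f(p)$. For $p\in P_g$,
$$2\psi(p,g)\ge\mathbf 1\{g=\sigma_f(p)\}+q_g/n.\tag{7}$$
For exclusive $p$, Observation 2 gives $\psi(p,g)\le2w(p,g)$. Put $\eta=x/(4K^2)$.

*Step 1: promised seats.* Place mass $K^{-6}$ on each member of $T^1(f,b)$, and mass $K^{-6}$ on each member of $R^1(f,b)$. Charge the piece of an inherited reserve member to the group from which they were inherited. Charge every other piece to the person's supplier. If the charged group is a child, credit the piece to that child.

Let $\varphi(p,g)$ be the mass on $p$ charged to $g$. By (3),
$$\sum_p\varphi(p,g)\le152q_g(C+2)K^{-6}=O(q_g/K^4)\tag{8}$$
always. Also $\pi_f(g)\le19q_g/n$. Lemma 6, (1) and (7) therefore give, for $p\in P_g$,
$$\mathbb E\varphi(p,g)\le K^{-6}\theta_f\bigl(3\cdot\mathbf 1\{g=\sigma_f(p)\}+38q_g/n\bigr)\le\eta\psi(p,g)/2.\tag{9}$$

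*Step 2: shared seats.* Every overlapping person independently draws a uniform ordered pair of distinct children containing them, and converts both into groups. Each resulting group has distribution $w(p,\cdot)$. Working in copy 1, call the person *suitable* if:

- they are a token at $(f,b)$, and at $(g,b-1)$ for both groups $g$ of their pair;
- their pair does not consist of two children on the same side;
- for each group $g$ of their pair, at most $80Kq_g$ other people have ticket at most $\theta_f$ at $(f,b)$ and have $g$ in their pair.

Condition on the pair of $p$ and on its ticket at $(f,b)$ being at most $\theta_f$. Its three relevant paths end in blocks within $[b-2H,b]$. The corresponding key intervals share at least $98H$ blocks and together span at most $102H$. The three tickets thus coincide with probability at least $98/102$. By Lemma 4, the first condition fails with probability at most $1/25+3\cdot2^{-K}$.

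The second condition fails with probability at most $1/2$. Each count in the third has mean at most $2\theta_fq_g/x\le4Kq_g$, so that condition fails with probability at most $1/10$.

Given only its pair, $p$ is therefore suitable with probability at least $\theta_f/4\ge Kx/4$. Using an additional coin, *accept* suitable people so that this conditional probability becomes exactly $Kx/4$.

Place mass $K^{-3}$ on each accepted person, and credit it to every child in their pair. The expected mass $\eta_p$ placed on $p$ is $\eta$ for overlapping people and $0$ for exclusive people.

*Step 3: remaining seats.* Let $M_g$ count the appearances of $g$ in accepted pairs, with multiplicity. Put
$$a_g=q_g-\sum_p\varphi(p,g)-K^{-3}M_g+K^{-3}\sum_{p\text{ accepted}}\psi(p,g).$$
A shared piece is deducted twice and returned once. Hence $\sum_ga_g$, together with the mass already placed, equals $n$.

Suitability gives $M_g\le2(80Kq_g+1)$. Accepted people are tokens, so (3) bounds the last sum by $152Cq_g+152Cn\cdot q_g/(2n)=O(K^2q_g)$. With (8), we obtain $0.9q_g\le a_g\le1.1q_g$ always.

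For $p\in P_g$, define
$$y(p,g)=xw(p,g)-\mathbb E\varphi(p,g)+\eta_p\bigl(\psi(p,g)-2w(p,g)\bigr).$$
Its total over $p$ is $Y_g=\mathbb Ea_g\ge1/3$. We also have
$$y(p,g)\ge\eta\psi(p,g)/2\ge\eta q_g/(4n)\ge xY_g/(K^3n).$$
The first inequality follows from (9), using $2\eta\le x$ for overlapping people and $w\ge\psi/2$ for exclusive people. Finally,
$$\sum_gy(p,g)=x-\eta_p-\sum_g\mathbb E\varphi(p,g)\le x.\tag{10}$$

Apply Lemma 7 to $y(\cdot,g)$, $T^2(g,b-1)$ and $R^3(g,b-1)$, obtaining $z^g$. Its support lies in $W$, and in $W_g$ if $g$ is a child. Place the masses $(a_g/Y_g)z^g$, credited to $g$ if it is a child. Since $a_g$ is independent of copies 2 and 3, their expectation is $y(\cdot,g)$.

*Verification.* The total mass is always $n$. By (10), each person's expected mass is $x$. Each child $v$ that is a group is credited at least $q_v\ge\lfloor\operatorname{share}(v,f)\rfloor$, and the other children have floor zero. Since $a_g/Y_g\le2$ and $\sum_gY_g\le n$, no person's mass exceeds
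$$2K^{-6}+K^{-3}+2\left(\tfrac8K+\tfrac18\right)\le\tfrac12.$$

Repeat the construction for the three cyclic permutations of the copies, keeping the same sides, and take the average. All these properties persist. Every member of $S(f,b)$ now has mass at least $K^{-6}/3=1/L$, so the flow is feasible. ∎

### 7.3 Persistent and eventual guarantees

**Proposition 9 (Floors and mobility).** *The protocol always produces a schedule with PFR. Every term after the first $4L$ is $5L$-mobile. In a community of at least $2n$ people, nobody serves three consecutive terms.*

*Proof.* Lemma 8 and flow integrality show that A2 succeeds. Each assembly produced by A3 lies in $W$ and contains at least $\lfloor\operatorname{share}(v,f)\rfloor$ members of $W_v\subseteq P_v$. This gives PFR.

In every block $b\ge1$, every community seats each member of its slate. For $b\ge5$, each member of $W_v$ has therefore served in $v$ during the preceding four blocks, and is a $5L$-veteran throughout block $b$. This gives (M1) and (M2).

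When $\nu=2$, the assemblies of terms $2t-1$ and $2t$ are disjoint for every $t$. Any three consecutive terms contain such a pair. ∎

**Proposition 10 (Equitable participation).** *Every non-leaf community satisfies $\mathbb E\|D_b\|_2^2\le208HL^2nb$. EEP holds with probability one.*

*Proof.* Let $N_b^*$ be the vector of flows through people in Lemma 8. Put $\Delta_b=Lx_f\mathbf 1-N_b$ and $\Delta_b^*=Lx_f\mathbf 1-N_b^*$. Both $N_b$ and $N_b^*$ have entries in $[0,L]$ and total $Ln_f$, so both differences have norm at most $L\sqrt n$.

An optimal integral flow is also optimal among fractional flows. Thus
$$\langle D_{b-1},\Delta_b\rangle\le\langle D_{b-1},\Delta_b^*\rangle.$$

The vector $\Delta_b^*$ has mean zero and depends only on random variables with block index greater than $b-102H$. The vector $D_{b'}$ depends only on variables with index at most $b'+2H$, where the extra $2H$ comes from the reaches. Put $\Lambda=104H$ and $D_{b'}=0$ for $b'\le0$. Then $D_{b-\Lambda}$ and $\Delta_b^*$ are independent, and
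$$\mathbb E\langle D_{b-1},\Delta_b^*\rangle=\mathbb E\langle D_{b-1}-D_{b-\Lambda},\Delta_b^*\rangle\le(\Lambda-1)L^2n.$$
Expanding $\|D_{b-1}+\Delta_b\|_2^2$ shows that the expected squared norm grows by at most $2\Lambda L^2n$ per block.

Markov's inequality and the Borel–Cantelli lemma give $D_{k^2}/k^2\to0$ almost surely. The increments are bounded, so $D_b/b\to0$ almost surely. This is EEP. ∎

Together, the two propositions give our main result.

**Theorem 11 (Exact fairness with a constant window).** *There is an absolute constant $c$ such that, for every assembly size $n$ and every fixed federation graph, the Relay Protocol has the following properties:*

1. *PFR holds in every term.*
2. *Every term after the first $c$ is $c$-mobile.*
3. *EEP and EFR hold with probability one.*
4. *Nobody serves three consecutive terms in a community of at least $2n$ people.*

*It uses polynomially many arithmetic operations and random draws per term.*

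*Proof.* Take $c=5L$ and apply Propositions 9 and 10. The slates of a block involve only $O(H)$ surrounding blocks. Computing them and seating the assemblies requires polynomially many comparisons, bipartite roundings and network-flow computations. ∎

**Corollary 12 (Changing federations).** *Suppose that the graph changes finitely often in every bounded period. At each change, restart the protocol with fresh randomness and reseat all assemblies. Then PFR holds at all times, and $c$-mobility holds whenever $c$ full terms have passed since the last change. Almost surely, if the graph eventually stabilizes, EEP and EFR hold.*

*Proof.* Apply Theorem 11 after each of the countably many restarts. A finite initial period does not affect limiting averages. ∎

## 8 Upward Mobility with Colored Seats

A schedule has *colored floors* if every $A_{t,f}$ contains pairwise disjoint sets, one for each child $v$, where the set for $v$ consists of $\lfloor\operatorname{share}(v,f)\rfloor$ members of $P_v$. GFP maintains this condition. It is stronger than PFR, and it rules out the shared seats of Lemma 8.

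**Theorem 13 (Colored seats require a growing window).** *Let $c\ge1$ and $k=1024c^2$. If $n\ge(32k)^k$, there is a federation of height five in which no schedule has colored floors, EEP and window $c$. Consequently, the worst-case window under colored floors and EEP is $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Take disjoint sets of people $Q$ and $Z$, with $|Q|=kn$ and $|Z|=32k^2n$. Form the following communities.

- For each $y\in Z$, a plain community $a_y$ on $Q\cup\{y\}$.
- For each $k$-set $S\subseteq Z$, a community $b_S$ with children $a_y$, $y\in S$.
- For each such $S$, a community $d_S$ whose children are $b_S$ and $n-2$ plain communities on $Q$.
- For all disjoint $X,Y\subseteq Z$ with $|X|=k-1$ and $|Y|=kn$, a community $g_{X,Y}$ with children $d_{X\cup\{y\}}$, $y\in Y$.
- For each such pair, a community $f_{X,Y}$ whose children are $g_{X,Y}$ and $\lfloor n/2\rfloor-1$ plain communities on $Q\cup X$.

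Suppose that a schedule as in the statement exists. Each plain child of $d_S$ has share $n^2/(n^2-1)>1$. Hence $d_S$ seats at most two members of $S$ per term.

Each plain child of $f_{X,Y}$ also has share at least one, since $Q\cup X$ is at least half of the population. Hence $f_{X,Y}$ seats at most $n/2+3/2$ members of $Y$. By EEP, the average number is
$$\frac{kn^2}{2kn+k-1}\ge\frac n2-\frac14.$$
Call a term *poor for $(X,Y)$* if this number is below $n/4$. By Markov's inequality, the poor terms of each pair have upper density at most $7/n$.

For a late term $t$, let $V_t$ consist of those $y\in Z$ who sat in $a_y$ during the preceding $4c$ terms. Put $\alpha_t=|V_t|/|Z|$. By EEP, the upper time average of $\alpha_t$ is at most $4c/k=1/(256c)$. So the terms with $\alpha_t\le1/(128c)$ have lower density at least $1/2$. Fix such a term.

Let $O(S)$ consist of the members of $S$ who sat in $d_S$ during the preceding $2c$ terms. Then $|O(S)|\le4c$, and (M1) gives $O(S)\subseteq V_t$. Also by (M1), a person $y\in Y$ can sit in $f_{X,Y}$ in term $t$ only if $y\in O(X\cup\{y\})$.

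Choose $(X,Y)$ uniformly. If $\alpha_t\le1/(16k)$, then $\mathbb E|Y\cap V_t|\le n/16$. The term is then poor with probability at least $3/4$.

Otherwise $|V_t|\ge2k$, and
$$\Pr[X\subseteq V_t]\ge(\alpha_t/2)^{k-1}\ge(32k)^{-(k-1)}.$$
Condition on $X\subseteq V_t$. For a uniform $y\in V_t\setminus X$, the person $y$ is uniform within the set $X\cup\{y\}$. It therefore lies in $O(X\cup\{y\})$ with probability at most $4c/k$. Each person outside $X$ belongs to $Y$ with probability at most $2kn/|Z|$. The expected number of members of $Y$ who can sit is thus at most
$$\frac{4c}{k}|V_t|\cdot\frac{2kn}{|Z|}=8cn\alpha_t\le\frac n{16}.$$
Again the term is poor with conditional probability at least $3/4$.

Averaging over the terms and the finitely many pairs gives
$$\tfrac38(32k)^{-(k-1)}\le7/n,$$
which contradicts $n\ge(32k)^k$. ∎

**Remark (Staggered terms).** The bound extends to staggered terms of a common length $\tau$, as in a stabilized run of GFP. Sample the assemblies at the multiples of $\tau$. Each term of service contains exactly one sampling time, so participation frequencies and colored floors are preserved. A delay below $c\tau$ between retirement and promotion gives a schedule with window $c+1$.

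## 9 Outlook

With repeated service, exact fairness is compatible with a veteran window that does not grow with the federation. Several questions remain open.

- **The optimal constant.** Window one is impossible, and our bound is very large. We do not know whether window two always suffices.
- **Concentration of service.** Tickets persist for a number of blocks proportional to the height, so one person may serve many terms in a burst. A person may also sit in a parent and a child at once. Proposition 1 shows that some repetition is needed, but does not determine how much.
- **Colored seats.** Theorem 13 gives only a lower bound. The optimal window under colored floors, and the window that GFP itself attains, remain to be determined.
- **Gentler transitions.** Corollary 12 reseats all assemblies after a change. It would be useful to preserve current terms while retaining a constant window.
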